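# Variance-Reduced Off-Policy TDC Needs Its Buffer: The Exact Rate Exponent under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-reduced TDC algorithm (VRTDC) of Ma, Zhou and Zou can process i.i.d. samples as a stream, but on Markovian samples it stores each batch and resamples from it. We determine how much accuracy is lost when this buffer is removed. We consider $d$-dimensional linear off-policy problems observed for $m$ batches of $M$ samples. Each batch estimates the feature covariance as well as an i.i.d. batch does, but may arrive in an unfavorable order. With its buffer, VRTDC has mean squared error $O(d^2/M)$, whatever the mixing time. For every memory budget from order $d\log^2M$ to order $d^2/\log^2M$ bits, we prove that the minimax error over all algorithms is, up to logarithmic factors,
$$(d/M)^{\min\{1,\,m\nu\}},\qquad \nu=\frac{\log\gamma^{-2}}{\log\bar\rho}.$$
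Here $\gamma$ is the discount factor and $\bar\rho$ bounds the importance ratios. Thus the $1/M$ rate survives the removal of the buffer exactly when $\gamma^{2m}\bar\rho\le1$.

## 1 Introduction

Off-policy evaluation estimates the value of a target policy from a trajectory of a different behavior policy. Importance sampling does so by reweighting returns [3], but a reward $h$ steps ahead can contribute variance $(\gamma^2\bar\rho)^h$. This is the curse of horizon [4]. Gradient temporal-difference methods such as TDC [2] bootstrap instead. They use one importance ratio at a time and keep only a few vectors in memory.

Ma, Zhou and Zou [1] combined TDC with variance reduction and obtained accuracy $\epsilon$ from $O(\log\epsilon^{-1})$ batches of size $M=O(\epsilon^{-1})$. They give two algorithms. The i.i.d. version never revisits a sample. The Markovian version stores the current batch and draws its updates from it, which gives up the linear memory of TDC. In return, it is blind to the order of the samples within a batch, and its analysis uses mixing only to control batch averages. This leads to **the question of this paper:** can any algorithm with small memory keep the $1/M$ rate when only the batch averages are accurate, and if not, what is the best rate?

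### 1.1 Our Contributions

We determine the optimal exponent for every discount factor, importance ratio bound and fixed number of batches.

- **Lower bound.** Every algorithm with at most $cd^2/\log^2M$ bits has error $\tilde\Omega((d/M)^{\min\{1,m\nu\}})$ (Theorem 3.1). Its updates are arbitrary. The hard problems have whitened features, no approximation error and a bounded condition number.
- **Matching algorithm.** Dividing each long rollout evenly among the $m$ batches attains this rate with $O(d\log^2M)$ bits (Theorem 4.1).
- **The buffer avoids the loss.** On the same class, VRTDC has error $O(d^2/M)$ after three epochs, with no logarithmic or mixing factor (Theorem 5.1). Another estimator achieves this with $O(d^2\log M)$ bits, so the memory threshold is sharp up to logarithms.

For example, let $\gamma=0.95$ and $\bar\rho=2$, and let $\epsilon$ be polynomially small in $d$. With three batches, VRTDC needs $M$ of order $d^2\epsilon^{-1}$, whereas a small-memory algorithm needs about $d\epsilon^{-2.25}$. With one batch it needs about $d\epsilon^{-6.76}$, and it takes seven batches to restore the exponent one.

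These are minimax statements over a class that depends on $M$, and the hard chains mix more slowly than one batch. They do not contradict the $1/n$ rate of TDC on a fixed chain as $n\to\infty$. We have not optimized the dependence on $d$ in Theorem 5.1.

### 1.2 Related Work

**TDC and variance reduction.** Sharp rates in the sample size are known for TDC with Markovian samples, with constants depending on mixing [5], and with i.i.d. samples [6]. Li, Lan and Pananjady [7] give a nearly instance-optimal variance-reduced TD method, and an iteration lower bound for methods satisfying a span condition. Benefits of replay on Markovian data are proved in [8, 9]. The lower bounds in these works concern either restricted updates or estimators with unlimited memory.

**The curse of horizon.** The closest rate is due to Hu and Wager [10]. In partially observed MDPs, they obtain a minimax exponent governed by overlap and mixing, attained by truncated importance weighting. See [11] for recent hardness under history-dependent logging. In those models the data lack the needed information. Our model is fully observed and admits the $1/M$ rate, so the whole loss is due to memory.

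**Memory lower bounds.** Dagan, Kur and Shamir [12] use random subspaces to prove quadratic space bounds for one-pass linear regression. For noiseless i.i.d. Gaussian regression, small memory costs a factor logarithmic in the accuracy [13, 14]. Our communication game is a Euclidean form of pointer chasing [15], with the reversed speaking order used in multi-pass streaming bounds [16]. The obstacle specific to policy evaluation is that the behavior policy sometimes follows the target policy for many steps, and so chases the pointers on the learner's behalf. The frequency of these stretches determines the exponent.

## 2 Preliminaries: Off-Policy Evaluation with Limited Memory

### 2.1 Off-Policy Value Function Evaluation

Consider a finite MDP with discount factor $\gamma\in(0,1)$, target policy $\pi$, behavior policy $\pi_b$ and features $\phi(s)\in\mathbb R^d$. Write $P$ for the state transition operator of $\pi$, $r^\pi$ for its expected reward and $V^\pi$ for its value function. Let $\widehat V_u(s)=\phi(s)^\top u$.

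A trajectory of $\pi_b$ produces samples $\xi_t=(s_t,a_t,r_t,s_{t+1})$ for $0\le t<n=mM$. Put $\phi_t=\phi(s_t)$ and $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. The $i$-th batch has index set $I_i=\{(i-1)M,\dots,iM-1\}$. Fix $\bar\rho>1$ and $\chi\ge1$, and let $2\le d\le M$.

**Assumption 2.1 (Boundedness and ergodicity).** We have $\|\phi(s)\|\le1$, $|r(s,a,s')|\le1$ and $\pi(a|s)\le\bar\rho\,\pi_b(a|s)$. The behavior chain is geometrically ergodic with stationary law $\mu$. No bound on its mixing time is imposed.

**Assumption 2.2 (Linear model with whitened features).** We have $\mathbb E_\mu[\phi\phi^\top]=I/d$. There are a vector $g$ and a matrix $Q$ such that $r^\pi=\widehat V_g$ and $P\widehat V_u=\widehat V_{Qu}$ for all $u$.

**Assumption 2.3 (Balanced batches).** Let $\widehat\Sigma=\frac dM\sum_{t<M}\phi_t\phi_t^\top$. From every initial state, for all $u\in\mathbb R^d$ and $h\ge0$,
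$$\text{(a)}\ \ \mathbb E\|(\widehat\Sigma-I)u\|^2\le\chi\frac dM\|u\|^2,\qquad \text{(b)}\ \ \frac dM\sum_{t<M}\mathbb E\big[(P^h\widehat V_u^2)(s_t)\big]\le\chi\|u\|^2 .$$

Independent draws from $\mu$ satisfy (a) with $\chi=1$. Condition (b) says that following the target policy inflates the second moments of the features by at most $\chi$.

Let $\mathcal P$ be the class of problems satisfying these assumptions, with any initial law. On $\mathcal P$ we have $V^\pi=\widehat V_{\theta^*}$, where $\theta^*=(I-\gamma Q)^{-1}g$ is also the TDC fixed point. The error of an estimate is
$$\mathcal E(\hat\theta)=\mathbb E\|\widehat V_{\hat\theta}-V^\pi\|_{L^2(\mu)}^2=\tfrac1d\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$

### 2.2 Learners with Limited Memory

An **$S$-bit learner** keeps a string in $\{0,1\}^S$. At time $t$ it replaces the string by an arbitrary measurable function of the string, $t$, the observation $(\xi_t,\rho_t,\phi_t,\phi_{t+1})$ and a free random seed. Its output is a function of the final string and the seed. It knows the parameters of the class, and learns about the particular problem only through its observations.

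Throughout, $\nu=\log(\gamma^{-2})/\log\bar\rho$. The constants $c,c'$, and those hidden in $\lesssim$ and $O(\cdot)$, are positive and depend only on $(\gamma,\bar\rho,\chi,m)$.

## 3 A Lower Bound for Learners without a Buffer

### 3.1 Instance Design

Let $d$ and $M$ be powers of two. Let $K$ be the least power of two that is at least $(m+1)\lceil\log_{\bar\rho}(16mM)\rceil$, and suppose $K\le d$. Set
$$p=\frac dK,\qquad \ell=\Big\lceil\log_{\bar\rho}\frac{16mM}{p}\Big\rceil,\qquad \sigma^2=\frac{p}{2\log(32(m+1)p)} .$$
Then $(m+1)\ell\le K\lesssim\log M$.

The hidden parameters are a unit vector $v_0\in\mathbb R^p$ and orthogonal $p\times p$ matrices $U_1,\dots,U_m$. Put $v_a=U_av_{a-1}$. Let $O_j=U_a$ if $j=a\ell$ for some $1\le a\le m$, and $O_j=I$ otherwise. For $0\le a\le m$, we call layer $a\ell$ **gate $a$**.

A state $(\tau,j,x)$ consists of a clock $\tau\in\mathbb Z_M$, a layer $j\in\{0,\dots,K-1\}$ and a unit vector $x\in\mathbb R^p$. Its feature in $(\mathbb R^p)^K$ equals $x$ in block $j$ and zero elsewhere. A **fresh** vector is an independent uniform draw from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$. For $0\le\tau<M$, define $J(\tau)=K-1-\lfloor K\tau/M\rfloor$. There are two actions.

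- **Go.** If $j\ge1$, then $(j,x)$ becomes $(j-1,O_j^\top x)$, with no reward. If $j=0$, the reward is $\sigma\langle x,v_0\rangle$, and $(j,x)$ becomes $(K-1,\text{fresh})$.
- **Reset.** The pair $(j,x)$ becomes $(J(\tau+1),\text{fresh})$, with no reward.

Under either action the clock advances by one, except that with probability $M^{-3}$ it jumps to a uniform value. The jumps serve only to make the chain ergodic.

The target policy always goes. The behavior policy goes with probability $1/\bar\rho$. The chain starts at $(0,K-1,\text{fresh})$, and the state space is the finite set of reachable states.

### 3.2 Non-Asymptotic Lower Bound

**Theorem 3.1.** Let $\chi\ge6(\bar\rho/(\bar\rho-1))^2$, and let $d\le M$ be powers of two. There is $c>0$ such that, if $1\le S\le cd^2/\log^2M$, every $S$-bit learner satisfies
$$\sup_{\mathcal P}\mathcal E(\hat\theta)\ \gtrsim\ \frac{(d/M)^{\min\{1,m\nu\}}}{\log^3M}.$$

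Value information travels from gate $0$ toward gate $m$, while each batch visits the gates in the opposite order. A learner that cannot store the matrices therefore advances by one gate per batch. The spacing $\ell\approx\log_{\bar\rho}(M/d)$ is just large enough that stretches connecting two gates are too rare to help. After $m$ batches, a component of the value function of size about $\gamma^{m\ell}\approx(d/M)^{m\nu/2}$ is still unknown. The proof is in Appendices B and C.

## 4 An Optimal Learner without a Buffer

### 4.1 Algorithm Design

We estimate the terms of $\theta^*=\sum_{j\ge0}\gamma^jQ^jg$ separately, using multi-step importance weights as in [3]. Define
$$\hat g_h=\frac dM\sum_{t:\ t,\,t+h\in I_1}\rho_t\cdots\rho_{t+h}\,r_{t+h}\,\phi_t,\qquad \widehat Q_{i,h}=\frac dM\sum_{t:\ t,\,t+h\in I_i}\rho_t\cdots\rho_{t+h-1}\,\phi_t\phi_{t+h}^\top .$$

**Algorithm 1 (Split importance sampling with depth $L$).**

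1. For each $0\le j<mL$, write $j=h_{j,1}+\dots+h_{j,m}$ with integers $0\le h_{j,i}\le\lceil j/m\rceil$.
2. During batch $1$, accumulate $u_{j,1}=\hat g_{h_{j,1}}$ for all $j$.
3. During batch $i\ge2$, accumulate $u_{j,i}=\widehat Q_{i,h_{j,i}}u_{j,i-1}$ for all $j$.
4. Output $\hat\theta=\sum_{j<mL}\gamma^ju_{j,m}$.

No matrix is formed. At time $t$ the algorithm holds $2mL$ vectors $u_{j,i}$ and the $L+1$ traces $\rho_{t-h}\cdots\rho_{t-1}\phi_{t-h}$, $0\le h\le L$.

### 4.2 Non-Asymptotic Convergence Analysis

**Theorem 4.1.** For a suitable $L=O(\log M)$, Algorithm 1 can be run with $O(d\log^2M)$ bits and satisfies
$$\sup_{\mathcal P}\mathcal E(\hat\theta)\ \lesssim\ (d/M)^{\min\{1,m\nu\}}\log^4M .$$

The relative errors of the $m$ pieces add. The variance in estimating $Q^jg$ therefore grows like $\bar\rho^{\,j/m}$ rather than $\bar\rho^{\,j}$. The proof is in Appendix D.

**Corollary 4.2.** Under the conditions of Theorem 3.1, if $c'd\log^2M\le S\le cd^2/\log^2M$, the minimax error of $S$-bit learners is $\tilde\Theta((d/M)^{\min\{1,m\nu\}})$. The exponent equals one if and only if $\gamma^{2m}\bar\rho\le1$.

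## 5 Variance-Reduced TDC with Its Buffer

### 5.1 Algorithm Design

We recall Algorithm 2 of [1]. For the sample with index $k$, let
$$A_k=\rho_k\phi_k(\gamma\phi_{k+1}-\phi_k)^\top,\quad b_k=\rho_kr_k\phi_k,\quad B_k=-\gamma\rho_k\phi_{k+1}\phi_k^\top,\quad C_k=-\phi_k\phi_k^\top .$$
Put $G_k(\theta,w)=A_k\theta+b_k+B_kw$ and $H_k(\theta,w)=A_k\theta+b_k+C_kw$. A bar denotes the average over the stored batch.

An epoch starts at the output $(\theta_0,w_0)$ of the previous epoch, initially zero. For $t<M$, it draws $k$ uniformly from the batch and sets
$$\theta_{t+1}=\Pi_{R_\theta}[\theta_t+\alpha\widehat G_t],\qquad \widehat G_t=G_k(\theta_t,w_t)-G_k(\theta_0,w_0)+\bar G(\theta_0,w_0),$$
$$w_{t+1}=\Pi_{R_w}[w_t+\beta\widehat H_t],\qquad \widehat H_t=H_k(\theta_t,w_t)-H_k(\theta_0,w_0)+\bar H(\theta_0,w_0).$$
Here $\Pi_R$ projects onto the ball of radius $R$. The epoch outputs the average of $(\theta_t,w_t)$ over $t<M$.

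### 5.2 Non-Asymptotic Convergence Analysis

**Theorem 5.1.** Choose
$$\beta=(d^{3/2}/M)^{2/5},\quad \alpha=\beta^{3/2}/\sqrt d,\quad R_\theta=\frac{\sqrt d}{1-\gamma},\quad R_w=2(1+\sqrt\chi)R_\theta .$$
After three or more epochs, VRTDC satisfies $\sup_{\mathcal P}\mathcal E\lesssim d^2/M$. This holds whether the epochs use successive batches or reuse one stored batch. The same bound is attained from one batch by a learner with $O(d^2\log M)$ bits.

The proof, in Appendix E, uses the tracking-error approach of [1].

## 6 Conclusion

On linear problems with balanced batches, the Markovian guarantee of [1] can be freed of its logarithmic and mixing factors. When $\gamma^{2m}\bar\rho>1$, however, no algorithm keeps its $1/M$ rate with substantially less than quadratic memory. The optimal small-memory rate is then that of importance sampling with ratio bound $\bar\rho^{1/m}$.

# Appendix

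## A Filtration, Notation and Basic Facts

Let $\mathcal F_t$ be generated by $s_0,a_0,\dots,s_t$. Write $\mathsf P_E$ for the orthogonal projection onto a subspace $E$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Average Assumption 2.3(b) over $s_0\sim\mu$. Jensen's inequality then gives $\|Q^hu\|^2=d\,\mathbb E_\mu(P^h\widehat V_u)^2\le\chi\|u\|^2$. Together with $|r^\pi|\le1$ and $|V^\pi|\le1/(1-\gamma)$, this yields
$$\|Q^h\|\le\sqrt\chi,\qquad \|g\|\le\sqrt d,\qquad \|\theta^*\|\le\frac{\sqrt d}{1-\gamma},\qquad \|(I-\gamma Q)^{-1}\|\le\frac{\sqrt\chi}{1-\gamma}.\tag{1}$$

We use three standard facts.

- **Spherical tails.** A coordinate of a uniform unit vector in $\mathbb R^p$ exceeds $t$ in absolute value with probability at most $2e^{-pt^2/2}$.
- **Donsker–Varadhan.** For bounded $f$, $\mathbb E_{\lambda}f\le \mathrm{KL}(\lambda\|\lambda_0)+\log\mathbb E_{\lambda_0}e^f$.
- **Haar conditioning** (see [17, Lemma 3]). Given its restriction to a fixed subspace $E$, a Haar orthogonal matrix $U$ is a uniformly random isometry from $E^\perp$ to $(UE)^\perp$. By induction, after adaptively chosen products with independent Haar matrices or their transposes, the matrices remain independent and are uniform subject to the observed products.

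## B Proof of Theorem 3.1

**Proof sketch.** Step 1 treats the parametric regime. Steps 2 and 3 show that long stretches of the target action are rare, and disclose everything they could reveal. Step 4 turns the learner into a communication protocol, and Step 5 converts the bound for that protocol into an error bound.

**Step 1: the bound $d/M$.** Take one action and states $(x,y)$ with $x\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, $y=\pm1$ and feature $x$. The vectors $x$ are i.i.d. uniform. The next value of $y$ has mean $\langle x,g\rangle$ and is paid as the reward, where $g\in[-1,1]^d$. This problem satisfies the assumptions with $\chi=2$, and it has $Q=0$ and $\theta^*=g$.

The data are $n$ tosses shared among $d$ coins. Under the uniform prior on $g$, a coordinate whose coin is tossed $N$ times has Bayes risk $2/(3(N+2))$. By Jensen's inequality, $\sup\mathcal E\ge2/(3(n/d+2))\gtrsim d/M$. It remains to treat $m\nu\le1$.

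**Step 2: long runs are rare.** Use the instance of Section 3.1, with $v_0$ uniform and $U_1,\dots,U_m$ Haar, all independent. Since $K\lesssim\log M$, a small enough $c$ ensures that
$$K\le d,\qquad M^2\ge4m,\qquad 52m\big\lceil\sqrt{m(m+1)S}\big\rceil\le p.\tag{2}$$

Call the actions, clock values, fresh vectors and learner's seed the **skeleton**. It is independent of the hidden parameters.

Cut the sequence of $n$ samples after every reset, and call the pieces **runs**. A run is **long** if it contains more than $\ell$ go actions, and **short** otherwise. Let $N$ be the number of fresh vectors that start a long run or are drawn by a go action within one.

A long run with $h$ go actions contributes at most $1+\lceil h/K\rceil\le2(h-\ell)$ to $N$. It contains exactly $h-\ell$ windows of $\ell+1$ consecutive go actions. Hence
$$\mathbb EN\le2n\bar\rho^{-\ell-1}\le p/8 .$$
So $N>p/2$ has probability at most $1/4$. A clock jump occurs with probability at most $nM^{-3}\le1/4$. Thus, with probability at least $1/2$, the skeleton has $N\le p/2$ and no jump. Fix such a skeleton.

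**Step 3: disclose the long runs.** For each of these $N$ vectors $x$, drawn at layer $j$ say, disclose its successive images
$$O_j^\top x,\quad O_{j-1}^\top O_j^\top x,\quad\dots,\quad O_1^\top\cdots O_j^\top x .$$
Let $E_0$ be the span of the final images (the image is $x$ itself if $j=0$), and put $E_a=U_aE_{a-1}$. Next disclose $U_a|_{E_{a-1}}$ for $a=1,\dots,m$ in turn. Finally disclose $\mathsf P_{E_0}v_0$. These data determine every sample in a long run, including its reward.

The disclosures about the matrices are adaptively chosen products, and every disclosed product with $U_a^\top$ lies in $E_{a-1}$. The only constraint on $U_a$ is therefore its restriction to $E_{a-1}$. By Haar conditioning, the restrictions
$$U_a':E_{a-1}^\perp\to E_a^\perp$$
are conditionally independent uniform isometries, in dimension $q=p-\dim E_0\ge p/2$.

The vector $v_0$ is independent of the matrices. Hence $\mathsf P_{E_0^\perp}v_0=\lambda v_0'$, where $\lambda\in[0,1]$ is determined by the disclosed data and $v_0'$ is a conditionally independent uniform unit vector in $E_0^\perp$. Moreover,
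$$\mathbb E\lambda^2\ge1-N/p\ge\tfrac12,\qquad \mathsf P_{E_m^\perp}v_m=\lambda v_m',\quad\text{where } v_m'=U_m'\cdots U_1'v_0' .$$

**Step 4: simulate the learner.** Condition on the disclosed data. Give $v_0'$ to player $0$ and $U_a'$ to player $a\ge1$. Each player then knows its own hidden parameter completely.

Assign a run starting at layer $j$ to player $a=\min\{\lfloor j/\ell\rfloor,m\}$. Gate $a$ is the first gate that this run can meet. Consecutive gates are at least $\ell$ layers apart, including across the wrap from layer $0$ to layer $K-1$. Taking the go action at two gates therefore requires at least $\ell+1$ go actions. So player $a$ can generate every short run assigned to it. Long runs are known to all players.

A run starting at time $t$ starts at layer $J(t\bmod M)$, which is non-increasing within each batch. The runs starting in one batch thus belong to the players $m,m-1,\dots,0$ in that order.

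The players can now simulate the learner in $m$ rounds. Each one processes its runs, if any, and writes the resulting $S$-bit string on a blackboard. This is a protocol for the game of Lemma C.2, whose hypothesis holds by (2).

**Step 5: conclude.** Let $\hat v$ be block $m\ell$ of $\hat\theta$ divided by $\sigma\gamma^{m\ell}$. Let $F\subset E_m^\perp$ be a line containing $\mathsf P_{E_m^\perp}\hat v$. Then
$$\min\{1,\|\hat v-v_m\|^2\}\ge\lambda^2\big(1-\|\mathsf P_Fv_m'\|^2\big).$$
By Lemma C.2, the right side has conditional mean at least $\lambda^2/2$. Averaging over the disclosed data and the skeleton gives
$$\mathbb E\min\{1,\|\hat v-v_m\|^2\}\ge\tfrac12\cdot\tfrac12\cdot\tfrac12=\tfrac18 .$$

Each $v_a$ is a uniform unit vector. So the condition $\max_a\|v_a\|_\infty\le1/\sigma$ fails with probability at most $2(m+1)pe^{-p/(2\sigma^2)}=1/16$. Since the loss above is at most one, some parameter satisfying this condition has $\mathbb E\|\hat v-v_m\|^2\ge1/16$.

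By Lemma C.1, this problem lies in $\mathcal P$ and block $m\ell$ of $\theta^*$ is $\sigma\gamma^{m\ell}v_m$. Using $\gamma^2=\bar\rho^{-\nu}$, we obtain
$$\mathcal E(\hat\theta)\ge\frac{\sigma^2\gamma^{2m\ell}}{16d}\ge\frac{1}{32K\log(32(m+1)p)}\Big(\frac{d}{16m\bar\rho KM}\Big)^{m\nu}\gtrsim\frac{(d/M)^{m\nu}}{\log^3M}.\qquad\blacksquare$$

## C Key Lemmas for Proving Theorem 3.1

**Lemma C.1 (The instance is admissible).** If $\max_{0\le a\le m}\|v_a\|_\infty\le1/\sigma$, the instance satisfies Assumptions 2.1–2.3 with $\chi=6\Lambda^2$, where $\Lambda=\bar\rho/(\bar\rho-1)$. Moreover, $\|Q\|\le1$ and $\theta^*_{m\ell}=\sigma\gamma^{m\ell}v_m$.

*Proof.* **Assumption 2.1.** A vector at layer $0$ has the form $x=\pm U_1^\top\cdots U_a^\top\mathbf e_i$ with $0\le a\le m$. Its reward is $\pm\sigma\langle\mathbf e_i,v_a\rangle\in[-1,1]$. The features have unit norm, and the importance ratios are $\bar\rho$ and $0$. A clock jump followed by a reset produces a state independent of the past. This Doeblin condition gives geometric ergodicity.

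**Assumption 2.2.** The pair $(\tau,j)$ is a Markov chain that is invariant under $(\tau,j)\mapsto(\tau+M/K,\,j-1\bmod K)$. Its stationary layer is therefore uniform. Given the history of clocks and actions, $x$ is a fixed orthogonal image of a fresh vector, so its second moment is $I/p$. Hence $\mathbb E_\mu\phi\phi^\top=I/d$.

Fresh vectors have mean zero, so the linear model holds with
$$(Qu)_0=0,\qquad (Qu)_j=O_ju_{j-1},\qquad g=(\sigma v_0,0,\dots,0).$$
This gives the claims about $Q$ and $\theta^*$.

**Assumption 2.3.** Let $\|u\|=1$ and $f=\widehat V_u$. The function $P^hf^2$ takes values in $[0,1]$ and does not depend on the clock.

First suppress the clock jumps. Let $\mu_t$ be the law at time $t$ of the chain with the same clock, started in the infinite past. Coupling at the first reset shows that the law of $s_t$ is within $\bar\rho^{-t}$ of $\mu_t$ in total variation.

By the symmetry above, under $M^{-1}\sum_{t<M}\mu_t$ the layer is uniform and $x$ has conditional second moment $I/p$. Go actions preserve both properties. Since $\sum_t\bar\rho^{-t}=\Lambda$, it follows that
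$$\frac dM\sum_{t<M}\mathbb E(P^hf^2)(s_t)\le1+\frac{\Lambda d}M\le2\Lambda,\qquad \|\mathbb E\widehat\Sigma-I\|\le\frac{\Lambda d}M.\tag{3}$$

Put $Y(s)=\phi(s)f(s)$, so that $\|Y\|^2=f^2$. The clock is deterministic, and a reset erases the rest of the state. Therefore
$$\mathbb E[Y(s_{t+h})\mid s_t]=\text{constant}+\bar\rho^{-h}(P^hY)(s_t).$$
The Cauchy–Schwarz and Jensen inequalities give
$$\big|\operatorname{tr}\operatorname{Cov}(Y(s_t),Y(s_{t+h}))\big|\le\tfrac12\bar\rho^{-h}\big(\mathbb Ef^2(s_t)+\mathbb E(P^hf^2)(s_t)\big).$$
Summing over pairs of times and using (3), the variance of $\widehat\Sigma u=\frac dM\sum_tY(s_t)$ is at most $4\Lambda^2d/M$. Its squared bias is at most $\Lambda^2d/M$.

Now restore the jumps. A jump occurs in the batch with probability at most $M^{-2}$, and $\|\widehat\Sigma-I\|\le d$ always. This adds at most $d^2/M^2\le d/M$ in (a), and at most $d/M^2\le1$ in (b). Both conditions therefore hold with $\chi=6\Lambda^2$. $\blacksquare$

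**The game.** Player $0$ holds a uniform unit vector $v_0\in\mathbb R^q$. Players $a=1,\dots,m$ hold Haar orthogonal matrices $U_a$. All inputs are independent, and $v_a=U_av_{a-1}$. In each of $m$ rounds, the players $m,m-1,\dots,0$ in turn write $S$ bits on a blackboard. Each message is a deterministic function of the writer's input and the blackboard.

**Lemma C.2 (One gate per round).** Let $k=\lceil\sqrt{m(m+1)S}\rceil$ and suppose $26mk\le q$. Then every line $F$ determined by the final blackboard satisfies $\mathbb E\|\mathsf P_Fv_m\|^2\le1/2$.

*Proof.* For $a<m$, let $\mathcal T_a$ be the blackboard just before player $a$ speaks in round $a+1$. Let $\mathcal T_m$ be the final blackboard. Define
$$\omega_a=\max_{F(\cdot)}\ \mathbb E\|\mathsf P_{F(\mathcal T_a)}v_a\|^2,$$
where $F(\cdot)$ ranges over maps into subspaces of dimension at most $k$. Since $\mathcal T_0$ is independent of $v_0$, we have $\omega_0=k/q$.

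Fix $a\ge1$ and condition on a value of $\mathcal T_{a-1}$. The inputs producing this value form a product set, so they remain independent.

Player $a$ does not speak between $\mathcal T_{a-1}$ and $\mathcal T_a$. Hence the pair $(v_{a-1},F(\mathcal T_a))$ is a function of the other players' inputs, and is conditionally independent of $U_a$.

Apply Lemma C.3 conditionally, and average over $\mathcal T_{a-1}$. The average divergence from Haar measure is the mutual information between $U_a$ and $\mathcal T_{a-1}$. This is at most the length of the blackboard, $m(m+1)S\le k^2$. Therefore
$$\omega_a\le\omega_{a-1}+12k/q,$$
and $\omega_m\le13mk/q\le1/2$. $\blacksquare$

**Lemma C.3 (One-step bound).** Let $U$ be a random orthogonal $q\times q$ matrix whose law has divergence $D$ from Haar measure. Let $(v,F)$ be independent of $U$, where $v$ is a unit vector and $F$ is a subspace of dimension at most $k$, with $1\le k\le q/2$. Then
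$$\mathbb E\|\mathsf P_FUv\|^2\le\max_{\dim E\le k}\mathbb E\|\mathsf P_Ev\|^2+\frac8q\Big(\frac Dk+\frac k2\Big),$$
where the maximum is over deterministic subspaces.

*Proof.* Take independent copies $(v^i,F^i)$, $1\le i\le k$, also independent of $U$. Gram–Schmidt gives orthonormal vectors $y_1,\dots,y_k$ with $v^i\in\operatorname{span}(y_1,\dots,y_i)$. Use a fixed rule in degenerate cases, so that $y_i$ depends only on $v^1,\dots,v^i$.

Let $E_i=\operatorname{span}(y_1,\dots,y_{i-1})$, and let $W_i$ be the projection of $F^i$ onto $(UE_i)^\perp$. Since $F^i\subset UE_i\oplus W_i$,
$$\|\mathsf P_{F^i}Uv^i\|^2\le\|\mathsf P_{E_i}v^i\|^2+Z_i,\qquad Z_i=\|\mathsf P_{W_i}Uy_i\|^2.\tag{4}$$
The subspace $E_i$ is independent of $v^i$. So the first term on the right has mean at most the maximum in the statement.

To bound the $Z_i$, fix the copies and first let $U$ be Haar. The vectors $Uy_1,\dots,Uy_{i-1}$ determine $W_i$ and $Z_1,\dots,Z_{i-1}$. Given them, $Uy_i$ is a uniform unit vector in a space of dimension $q'=q-i+1\ge q/2$ containing $W_i$. The $r$-th conditional moment of $Z_i$ is
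$$\prod_{j<r}\frac{\dim W_i+2j}{q'+2j}\le (q')^{-r}\prod_{j<r}(k+2j).$$
The last product is the $r$-th moment of a chi-squared variable with $k$ degrees of freedom. Hence the conditional mean of $e^{q'Z_i/4}$ is at most $2^{k/2}$. Iterating over $i$,
$$\mathbb E_{\rm Haar}\exp\Big(\frac q8\sum_{i\le k}Z_i\Big)\le2^{k^2/2}.$$
Under the actual law of $U$, the Donsker–Varadhan inequality gives $\frac q8\sum_i\mathbb EZ_i\le D+k^2/2$. Averaging (4) over $i$ completes the proof. $\blacksquare$

## D Proof of Theorem 4.1

**Step 1: one batch.** Let $u$ be measurable with respect to $\mathcal F_{(i-1)M}$. We claim that
$$\|(\widehat Q_{i,h}-Q^h)u\|_{L^2}\le2(h+1)\chi\,\bar\rho^{h/2}\sqrt{d/M}\,\|u\|_{L^2},\tag{5}$$
$$\|\hat g_h-Q^hg\|_{L^2}\le2(h+1)\chi\,\bar\rho^{(h+1)/2}\sqrt{d/M}\,\sqrt d.\tag{6}$$

Condition on $\mathcal F_{(i-1)M}$. By the Markov property, Assumption 2.3 applies to batch $i$. Put $X_t=\rho_t\cdots\rho_{t+h-1}\phi_{t+h}^\top u$. A change of measure gives
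$$\mathbb E[X_t|\mathcal F_t]=\phi_t^\top Q^hu,\qquad \mathbb E[X_t^2|\mathcal F_t]\le\bar\rho^h(P^h\widehat V_u^2)(s_t).$$
With $\widehat\Sigma$ computed on batch $i$,
$$(\widehat Q_{i,h}-Q^h)u=(\widehat\Sigma-I)Q^hu-\frac dM\sum_{\substack{t\in I_i\\ t+h\notin I_i}}\phi_t\phi_t^\top Q^hu+\frac dM\sum_{t,\,t+h\in I_i}\phi_t\big(X_t-\mathbb E[X_t|\mathcal F_t]\big).$$

By (1) and Assumption 2.3(a), the first term has conditional $L^2$ norm at most $\chi\sqrt{d/M}\|u\|$. The second has norm at most $h\sqrt\chi(d/M)\|u\|$. In the third, summands more than $h$ apart are orthogonal. By Assumption 2.3(b), its conditional second moment is at most $(2h+1)\chi\bar\rho^h(d/M)\|u\|^2$. Adding the three norms proves (5).

For (6), repeat the argument with $u=g$ and $X_t=\rho_t\cdots\rho_{t+h}r_{t+h}$. Now $\mathbb E[X_t^2|\mathcal F_t]\le\bar\rho^{h+1}$, and $\|g\|\le\sqrt d$.

**Step 2: choice of depth.** Let $\varepsilon_0=c_1(d/M)\log^2M$ for a large constant $c_1$. If $\varepsilon_0>1/\bar\rho$, take $L=0$ and output zero. The theorem then follows from (1).

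Otherwise take $L=\lfloor\log_{\bar\rho}(1/\varepsilon_0)\rfloor$, so that $1\le L\le\log_{\bar\rho}M$. For $j<mL$, define
$$\delta_j=2(L+1)\chi\,\bar\rho^{\,1+j/(2m)}\sqrt{d/M}.$$
Since $\bar\rho^L\varepsilon_0\le1$, a large enough $c_1$ ensures $m\sqrt\chi\,\delta_j\le1/2$ for all these $j$.

**Step 3: one term of the series.** Fix $j$ and drop it from $u_{j,i}$ and $h_{j,i}$. Set $u_0=g$ and $\psi_i=u_i-Q^{h_i}u_{i-1}$. Then
$$u_i=Q^{h_1+\dots+h_i}g+\sum_{a\le i}Q^{h_{a+1}+\dots+h_i}\psi_a .$$
By (5) and (6), $\|\psi_1\|_{L^2}\le\delta_j\sqrt d$, and $\|\psi_i\|_{L^2}\le\delta_j\|u_{i-1}\|_{L^2}$ for $i\ge2$. Induction on $i$, using (1) and $m\sqrt\chi\delta_j\le1/2$, gives $\|u_i\|_{L^2}\le2\sqrt{\chi d}$. Consequently,
$$\|u_m-Q^jg\|_{L^2}\le2m\chi\delta_j\sqrt d .$$

**Step 4: summation.** Adding the tail of the series,
$$\sqrt{\mathcal E(\hat\theta)}\lesssim\sqrt{\varepsilon_0}\sum_{j<mL}\big(\gamma\bar\rho^{1/(2m)}\big)^j+\gamma^{mL}\lesssim L\max\{\sqrt{\varepsilon_0},\gamma^{mL}\}.$$
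The last step uses $\varepsilon_0\bar\rho^L\le1$. Also, $\gamma^{2mL}=\bar\rho^{-m\nu L}\le(\bar\rho\varepsilon_0)^{m\nu}$. Thus $\mathcal E\lesssim L^2\varepsilon_0^{\min\{1,m\nu\}}$, which is the stated bound.

**Step 5: finite precision.** The algorithm stores $O(d\log M)$ numbers. All products of ratios, and all norms $\|\widehat Q_{i,h}\|$, are at most $\bar\rho M^2$. So every stored number has magnitude $M^{O(1)}$.

A rounding error reaches the output through sums, at most one product of ratios, and at most $m$ matrix or vector factors of norm $M^{O(1)}$. It is therefore amplified by at most $M^{O(1)}$. There are $M^{O(1)}$ roundings, so $O(\log M)$ bits per number keep the change in the output below $1/M$. $\blacksquare$

## E Proof of Theorem 5.1

The projection gives $\mathcal E\le4/(1-\gamma)^2$. We may therefore assume that $M/d^2$ exceeds a large constant. Then $\alpha\le\beta$, and $\beta$ is as small as needed. Put $T=I-\gamma Q$.

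**Step 1: batch averages.** For the stored batch, define
$$\Delta=\max\big\{\|d\bar A+T\|,\ \|d\bar B+\gamma Q^\top\|,\ \|d\bar C+I\|,\ \|d\bar b-g\|/\sqrt d\big\}.$$
We have $d\bar C=-\widehat\Sigma$. Summing Assumption 2.3(a) over a basis gives $\mathbb E\|\widehat\Sigma-I\|_F^2\le\chi d^2/M$.

The quantities $d\bar A+\widehat\Sigma T$, $\ d\bar B+\gamma Q^\top\widehat\Sigma$ and $d\bar b-\widehat\Sigma g$ each equal $d/M$ times a sum of $M$ martingale differences of bounded Frobenius norm. With (1), this yields
$$\mathbb E\Delta^2\lesssim d^2/M.\tag{7}$$

**Step 2: one update.** Condition on the trajectory and on the start of an epoch. Let $\mathbb E_t$ average over the $t$-th draw from the buffer. Define
$$\eta_t=\theta_t-\theta^*,\qquad z_t=w_t+T\eta_t,\qquad \Psi_t=\|\eta_t\|^2+\|z_t\|^2,\qquad \Xi_t=\Psi_t+\Psi_0+d\Delta^2 .$$
Here $z_t$ is the tracking error of [1]. All iterates have norm $O(\sqrt d)$, so
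$$d\,\mathbb E_t\widehat G_t=-T^\top T\eta_t-\gamma Q^\top z_t+O(\sqrt d\,\Delta),\qquad d\,\mathbb E_t\widehat H_t=-z_t+O(\sqrt d\,\Delta).\tag{8}$$

For $\|u\|\lesssim\sqrt d$, the batch averages of $(\phi_k^\top u)^2$ and $(\phi_{k+1}^\top u)^2$ are at most
$$(2+\Delta)\|u\|^2/d\lesssim(\|u\|^2+d\Delta^2)/d .$$
Apply this to $u=\theta_t-\theta_0$ and $u=w_t-w_0$ to bound the variances of the two directions. With (8), we get
$$\mathbb E_t\|\widehat G_t\|^2+\mathbb E_t\|\widehat H_t\|^2\lesssim\Xi_t/d.\tag{9}$$

The two balls contain $\theta^*$ and $-T\eta_{t+1}$, respectively. Since projections are non-expansive,
$$\|\eta_{t+1}\|\le\|\eta_t+\alpha\widehat G_t\|,\qquad \|z_{t+1}\|\le\|z_t+\beta\widehat H_t+T(\theta_{t+1}-\theta_t)\|,$$
and $\|\theta_{t+1}-\theta_t\|\le\alpha\|\widehat G_t\|$. By (9) and the choice of $\alpha$,
$$\mathbb E_t\langle z_t,T(\theta_{t+1}-\theta_t)\rangle\lesssim\alpha\|z_t\|\sqrt{\Xi_t/d}=\frac\beta d\|z_t\|\sqrt{\beta\Xi_t}.$$
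Expand the squares, and use (1), (8), (9) and Young's inequality:
$$\mathbb E_t\|\eta_{t+1}\|^2\le\|\eta_t\|^2+\frac\alpha d\Big(-c\|\eta_t\|^2+c'\big(\|z_t\|^2+d\Delta^2+\beta\Xi_t\big)\Big),$$
$$\mathbb E_t\|z_{t+1}\|^2\le\|z_t\|^2+\frac\beta d\Big(-\|z_t\|^2+c'\big(d\Delta^2+\beta\Xi_t\big)\Big).$$

**Step 3: one epoch.** Sum both inequalities over $t<M$, and substitute the resulting bound on $\sum_t\mathbb E\|z_t\|^2$ into the first. Since $d/(\beta M)\le d/(\alpha M)=\beta$, the conditional average $\bar\Psi=M^{-1}\sum_{t<M}\mathbb E\Psi_t$ satisfies
$$\bar\Psi\lesssim\beta(\Psi_0+\bar\Psi)+d\Delta^2 .$$
For small $\beta$, the term $\beta\bar\Psi$ is absorbed into the left side.

Let $\Psi^{(i)}$ be the value of $\Psi$ at the output of epoch $i$. Convexity and (7) give
$$\mathbb E\Psi^{(i)}\le c'\beta\,\mathbb E\Psi^{(i-1)}+c'd^3/M,\qquad \Psi^{(0)}\lesssim d .$$
We may assume $c'\beta\le1/2$. After three or more epochs, it follows that $\mathcal E\lesssim\beta^3+d^2/M\lesssim d^2/M$. No independence between batches was used, so a batch may be reused.

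**Step 4: quadratic memory suffices.** Accumulate $\bar A$ and $\bar b$ over one batch with $O(\log M)$ bits per entry, which preserves (7). Let $\hat\theta$ minimize $\|\bar A\theta+\bar b\|$ over the ball of radius $R_\theta$. Uniformly on this ball,
$$d(\bar A\theta+\bar b)=-T(\theta-\theta^*)+O(\sqrt d\,\Delta).$$
Comparing $\hat\theta$ with $\theta^*$ gives $\|T(\hat\theta-\theta^*)\|\lesssim\sqrt d\,\Delta$. By (1) and (7), $\mathcal E(\hat\theta)\lesssim d^2/M$. $\blacksquare$
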